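# SEMIDEFINITE AND LORENTZ DENOMINATORS IN VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The denominator of a positive vector fractional program ordered by a cone $K$ is a convex family of automorphisms of $K$. We determine all such families for the semidefinite cones of real matrices of order at least 3 and complex matrices of order at least 2. Unless it comes from a single matrix pencil, the family is, up to transposition, $w\mapsto L(x)wL(x)^*/c(x)$ with $L$ affine and $c$ concave. Programs with denominators of this form are reduced to convex programs, and their duals are given. We also prove that a Lorentz cone has a $C^2$ denominator of full rank exactly in dimensions 3, 4 and 6.

## 0. INTRODUCTION

Since Dinkelbach [2], a ratio $F(x)/g(x)$ has been studied through the difference $F(x)-wg(x)$. Tran Quoc Chien [1] built a duality theory for vector programs on an auxiliary function $\varphi(x,w)$ of this kind. That theory admits any solid ordering cone, but its applications all use the nonnegative orthant, where $\varphi$ has components $F_i(x)-w_ig_i(x)$.

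We ask what replaces these ratios when the cone is changed. More precisely, which concave auxiliary functions of [1, Section 3] are affine in $w$? We have not found this question in the literature. For the orthant, every criterion may have its own convex denominator. For the semidefinite order the answer is rigid: apart from the pencil case, all nonlinearity of the denominator sits in a square and one scalar function, although no regularity is assumed.

Section 2 translates the question into one about automorphisms and settles polyhedral cones. Section 3 contains the classification for semidefinite cones. Section 4 shows that an irreducible symmetric cone has a $C^2$ denominator of full rank if and only if it is a real, complex or quaternionic semidefinite cone. Section 5 applies the classification to duality.

## 1. NOTATION AND PRELIMINARIES

**1.1.** Let $X$ and $Y$ be real locally convex spaces, $X_0\subset X$ a nonempty open convex set, and $Y_+\subset Y$ a closed convex cone with nonempty interior. Let $W$ be a finite-dimensional real space, ordered by a closed convex pointed cone $K$ with nonempty interior. The dual cones are $K^*$ and $Y_+^*$. The group of linear bijections of $W$ that map $K$ onto $K$ is $\operatorname{Aut}K$. Concavity and convexity of vector functions refer to the given cones.

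**1.2.** For $f:X_0\to W$ and a concave $g:X_0\to Y$, consider the program
$$f(x)\to\sup,\qquad x\in V=\{x\in X_0\mid g(x)\in Y_+\}.\tag{P}$$
A point $w\in\overline{f(V)}$ is a *supremum* if $f(x)-w\notin\operatorname{int}K$ for all $x\in V$. A point $x\in V$ is *optimal* if $f(x)$ is a supremum. Minimization is treated symmetrically.

**1.3.** Let $W_0\subset W$. We call $\varphi:X_0\times W_0\to W$ a *linking function* of $f$ if it is concave in $x$ and
$$f(x)-w\in\operatorname{int}K\iff\varphi(x,w)\in\operatorname{int}K,\tag{1.3.1}$$
$$f(x)=w\iff\varphi(x,w)=0.\tag{1.3.2}$$
These are conditions (3.2.1) and (3.2.2) of [1]. The associated dual is
$$w\to\inf,\qquad\sup_{x\in X_0}\big(\mu(\varphi(x,w))+\eta(g(x))\big)\le0,\qquad w\in W_0,\ \mu\in K^*\setminus\{0\},\ \eta\in Y_+^*.\tag{D}$$
We use two facts from [1, Theorems 2.4, 2.5 and Remark 2.6.2]. If $x$ and $(w,\mu,\eta)$ are feasible, then $f(x)-w\notin\operatorname{int}K$. If $g$ takes a value in $\operatorname{int}Y_+$, then every supremum $w\in W_0$ of (P) extends to an optimal solution $(w,\mu,\eta)$ of (D).

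**1.4.** The *semidefinite cone* over $\mathbb F=\mathbb R$ or $\mathbb C$ consists of the positive semidefinite Hermitian $n\times n$ matrices. Its automorphisms are the congruences $w\mapsto AwA^*$, $A\in GL_n(\mathbb F)$, and, for $\mathbb F=\mathbb C$, their compositions with transposition [5, 6]. A congruence determines $A$ up to a factor of modulus one. For $\mathbb F=\mathbb C$ and $n\ge2$, the congruences form a closed subgroup of index two.

Throughout, $\|\cdot\|$ is the Frobenius norm, and $A\sim B$ means that the nonzero matrices $A,B$ are proportional over $\mathbb F$.

**1.5.** The irreducible symmetric cones are the following [6]:

- the semidefinite cones over $\mathbb R$, $\mathbb C$ and the quaternions $\mathbb H$;
- the Lorentz cones $\Lambda_d=\{(t,y)\in\mathbb R\times\mathbb R^{d-1}\mid t\ge|y|\}$, $d\ge3$;
- one exceptional cone of dimension 27.

The cones $\Lambda_3,\Lambda_4,\Lambda_6$ are the semidefinite cones of order two. All extreme rays of these cones are exposed. For the semidefinite cones, the congruences form an open subgroup of $\operatorname{Aut}K$. For the Lorentz and exceptional cones, the Lie algebra of $\operatorname{Aut}K$ is $\mathbb RI\oplus\mathfrak s$, with $\mathfrak s=\mathfrak{so}(1,d-1)$ and $\mathfrak s=\mathfrak e_{6(-26)}$ respectively.

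## 2. DENOMINATORS

**2.1. Definition.** A *denominator* for $K$ is a map $G:X_0\to\operatorname{Aut}K$ such that $x\mapsto G(x)w$ is convex for every $w\in K$.

The functions $\mu(G(x)w)$, with $\mu\in K^*$ and $w\in K$, are finite and convex, and they determine $G$ linearly. Hence a denominator is continuous on every finite-dimensional section of $X_0$.

**2.2. Proposition.** Let $f:X_0\to\operatorname{int}K$ and $W_0=\operatorname{int}K$. The linking functions of $f$ that are affine in $w$ are exactly the functions
$$\varphi(x,w)=F(x)-G(x)w,$$
where $G$ is a denominator and $F(x)=G(x)f(x)$ is concave.

*Proof.* Such a function equals $G(x)(f(x)-w)$, so it is a linking function.

Conversely, write a linking function affine in $w$ as $F(x)-G(x)w$, with $G(x)$ linear. By (1.3.2), $F(x)=G(x)f(x)$. Apply (1.3.1) to $w$ near $f(x)$ and use homogeneity. This gives, for all $z\in W$,
$$z\in\operatorname{int}K\iff G(x)z\in\operatorname{int}K.$$
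As $K$ contains no line, $G(x)$ is injective, and so $G(x)\in\operatorname{Aut}K$.

Finally, $F(x)-tG(x)w$ is concave for all $t>0$ and $w\in\operatorname{int}K$. Letting $t\to0$ shows that $F$ is concave. Dividing by $t$ and letting $t\to\infty$ shows that $G(\cdot)w$ is convex. This extends to $w\in K$ by continuity. ∎

Thus a positive fractional objective is a function $f(x)=G(x)^{-1}F(x)$, and our question asks for all denominators.

**2.3. Proposition.** Let $K$ be polyhedral, with indecomposable direct summands $K_1,\dots,K_p$. Its denominators are exactly the maps
$$G(x)=G_0\big(g_1(x)I_1\oplus\dots\oplus g_p(x)I_p\big).$$
Here $G_0\in\operatorname{Aut}K$, $I_j$ is the identity on the span of $K_j$, and each $g_j$ is positive and convex.

*Proof.* These maps are clearly denominators. Conversely, put $G_0=G(x_0)$ for some $x_0\in X_0$. The map $G_0^{-1}G(x)$ permutes the finitely many extreme rays of $K$. By continuity along segments it fixes each of them. Its eigenspaces therefore split each $K_j$ into a direct sum, so it is a positive scalar $g_j(x)$ on $K_j$. (This observation is due to Loewy and Schneider [7].) Taking $w\in K_j$ shows that $g_j$ is convex. ∎

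For the orthant we recover the componentwise ratios of [1, Section 4].

## 3. SEMIDEFINITE DENOMINATORS

**3.1.** In this section $K$ is a semidefinite cone, and
$$\text{either }\ \mathbb F=\mathbb R,\ n\ge3,\qquad\text{or }\ \mathbb F=\mathbb C,\ n\ge2.$$
By continuity, either all values of a denominator are congruences or none is. In the second case we replace $\varphi$ by its transpose, which is a linking function of the same $f$. It therefore suffices to consider
$$G(x)w=A(x)wA(x)^*,\qquad A(x)\in GL_n(\mathbb F).\tag{3.1.1}$$
We fix any choice of the matrices $A(x)$, and let $s$ be the dimension of their linear span over $\mathbb F$.

Testing on matrices of rank one shows that $G$ is a denominator if and only if
$$x\mapsto|v^*A(x)u|^2\ \text{ is convex for all }u,v\in\mathbb F^n.\tag{3.1.2}$$
In that case $\|A(x)\|^2=\operatorname{tr}G(x)I$ is continuous on finite-dimensional sections. So is the class of $A(x)$ in projective space: if $x_k\to x$ in such a section, the matrices $A(x_k)$ are bounded, and each of their limit points induces $G(x)$.

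We call $x$ and $y$ *separated* if $A(x)\not\sim A(y)$.

**3.2. Lemma.** Let $A,B,C\in GL_n(\mathbb F)$ satisfy
$$|v^*Cu|^2\le|v^*Au|^2+|v^*Bu|^2\qquad\text{for all }u,v\in\mathbb F^n.$$
Then $C=\alpha A+\beta B$ with $|\alpha|^2+|\beta|^2\le1$.

*Proof.* Multiplying on the left by $A^{-1}$, we may assume $A=I$. For fixed $u$, the assignment $(v^*u,v^*Bu)\mapsto v^*Cu$ is a well-defined linear functional of norm at most one on a subspace of $\mathbb F^2$. Hence
$$Cu=\alpha(u)u+\beta(u)Bu,\qquad|\alpha(u)|^2+|\beta(u)|^2\le1.$$
If $B$ is scalar, every nonzero vector is an eigenvector of $C$. Then $C$ is scalar and the claim follows.

Suppose $B$ is not scalar. It suffices to prove that $C\in\operatorname{span}(I,B)$, because the coefficients $\alpha(u),\beta(u)$ are unique when $u$ is not an eigenvector of $B$.

Let $b_{ij}(u)$ and $c_{ij}(u)$ be the $2\times2$ minors of $(u,Bu)$ and $(u,Cu)$. They are quadratic forms, and $c_{ij}(u)=\beta(u)b_{ij}(u)$. Thus $c_{ij}b_{kl}=c_{kl}b_{ij}$, and there is one rational function $p/q$ with $c_{ij}=(p/q)b_{ij}$ for all $i,j$. Write it in lowest terms over $\mathbb F$. Then $p$ and $q$ are homogeneous of equal degree, $q$ divides every $b_{ij}$, and $|p|\le|q|$ on $\mathbb F^n$.

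We claim that $p/q$ is constant. For $\mathbb F=\mathbb C$, this follows from Liouville's theorem on complex lines.

For $\mathbb F=\mathbb R$, suppose that $q$ is not constant. The complex hypersurface $q=0$ lies in the union of the eigenspaces of $B$, so one eigenspace has dimension $n-1$. Its eigenvalue is real, since $2(n-1)>n$. Hence $B=\lambda I+ab^T$ with real nonzero vectors $a,b$, and
$$b_{ij}(u)=(b^Tu)(u_ia_j-u_ja_i).$$
The linear forms $u_ia_j-u_ja_i$ span a space of dimension $n-1\ge2$. So $q$ is a multiple of $b^Tu$. Then $p$ is a linear form vanishing where $q$ does, and $p/q$ is constant after all.

With $\beta=p/q$, all minors of $(u,(C-\beta B)u)$ vanish. So $C-\beta B$ is scalar. ∎

**3.3. Lemma.** Let $G$ be a denominator.

(a) If $m=\lambda x+(1-\lambda)y$ with $x,y\in X_0$ and $0<\lambda<1$, then
$$A(m)=\alpha A(x)+\beta A(y),\qquad\frac{|\alpha|^2}{\lambda}+\frac{|\beta|^2}{1-\lambda}\le1.\tag{3.3.1}$$

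(b) On the intersection of a line with $X_0$, either no two points are separated or every two distinct points are separated.

*Proof.* Part (a) follows from (3.1.2) and Lemma 3.2.

For (b), parametrize the intersection by an open interval $J$. Suppose that $A(t_1)\sim A(t_2)$ with $t_1\ne t_2$. By (a) and continuity, $\{t\mid A(t)\sim A(t_1)\}$ is a nondegenerate interval closed in $J$. If it is not $J$, it has an endpoint $\tau\in J$, say on the right.

For small $\varepsilon>0$, the matrices $A(\tau-\varepsilon)$ and $A(\tau+\varepsilon)$ are independent, while $A(\tau)\sim A(\tau-\varepsilon)$. So (3.3.1), with $\lambda=\frac12$, holds with $\beta=0$. This gives
$$\|A(\tau)\|^2\le\tfrac12\|A(\tau-\varepsilon)\|^2,$$
which contradicts continuity as $\varepsilon\to0$. ∎

**3.4. Lemma.** Let $G$ be a denominator with $s\ge3$. For each separated pair $x,y$ there is a unique nonzero $r(x,y)\in\mathbb F$ such that
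$$A\Big(\frac{x+ty}{1+t}\Big)\sim A(x)+t\,r(x,y)A(y)\qquad(t>0).\tag{3.4.1}$$
Moreover $r(y,x)=1/r(x,y)$, and $r(x,y)r(y,z)=r(x,z)$ whenever $x,y,z$ are pairwise separated.

*Proof.* Take $x_0,x_1,x_2$ for which the matrices $A_i=A(x_i)$ are linearly independent. By Lemma 3.3, for $i\ne j$,
$$A\Big(\frac{x_i+tx_j}{1+t}\Big)\sim A_i+\gamma_{ij}(t)A_j,$$
where $\gamma_{ij}:(0,\infty)\to\mathbb F\setminus\{0\}$ is continuous and injective.

Let $x=\sum\lambda_ix_i$ with all $\lambda_i>0$ and $\sum\lambda_i=1$. For each $\{i,j,k\}=\{0,1,2\}$, this point lies strictly between $x_k$ and $(\lambda_ix_i+\lambda_jx_j)/(\lambda_i+\lambda_j)$. By Lemma 3.3 again,
$$A(x)=\sum\alpha_iA_i,\qquad\alpha_i\ne0,\qquad\alpha_j/\alpha_i=\gamma_{ij}(\lambda_j/\lambda_i).$$
Consequently
$$\gamma_{02}(tt')=\gamma_{01}(t)\gamma_{12}(t')\qquad(t,t'>0).$$
Put $r_{ij}=\gamma_{ij}(1)$. Then $r_{02}=r_{01}r_{12}$, and the three functions $\gamma_{01}/r_{01}$, $\gamma_{12}/r_{12}$, $\gamma_{02}/r_{02}$ coincide and are multiplicative. Being continuous and injective, they equal $t^\kappa$ for some complex $\kappa\ne0$.

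Now consider the segment $(\lambda_0,\lambda_1,\lambda_2)=\frac12(1,t,1-t)$, $0<t<1$. On it,
$$A(x)\sim A_0+r_{01}t^\kappa A_1+r_{02}(1-t)^\kappa A_2.$$
By (3.3.1), these matrices lie in a space of dimension two. Hence $1$, $t^\kappa$ and $(1-t)^\kappa$ are linearly dependent. Differentiation shows that $(t/(1-t))^{\kappa-1}$ is constant, so $\kappa=1$.

As $s\ge3$, every separated pair belongs to an independent triple. This proves (3.4.1) and the product rule for independent triples. Uniqueness is clear, and $r(y,x)=1/r(x,y)$ follows on replacing $t$ by $1/t$.

If $x,y,z$ are pairwise separated but their matrices span only a plane, choose $z'$ with $A(z')$ outside that plane. Then $r(x,y)=r(z',y)/r(z',x)$, and likewise for the other two pairs. The product rule follows. ∎

**3.5. Theorem (Classification).** Under the assumptions of 3.1, let $G$ be any map of the form (3.1.1).

(i) If $s\ge3$, then $G$ is a denominator if and only if
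$$G(x)w=\frac{L(x)\,w\,L(x)^*}{c(x)},\tag{3.5.1}$$
where $L:X_0\to GL_n(\mathbb F)$ is real-affine and $c:X_0\to(0,\infty)$ is concave.

(ii) If $s\le2$ (the *pencil case*), write $A(x)=\xi_1(x)A_1+\xi_2(x)A_2$ with $A_1,A_2$ independent, and put $\xi=(\xi_1,\xi_2)^T$. Then $G$ is a denominator if and only if the $2\times2$ matrix function $\xi\xi^*$ is convex.

*Proof.* We begin with (ii). If $\xi\xi^*$ is convex, then $|a_1\xi_1+a_2\xi_2|^2$ is convex for all $a_1,a_2\in\mathbb F$, and (3.1.2) holds. Conversely, (3.3.1) gives $\xi(m)=\alpha\xi(x)+\beta\xi(y)$. By the Cauchy–Schwarz inequality,
$$|a^*\xi(m)|^2\le\lambda|a^*\xi(x)|^2+(1-\lambda)|a^*\xi(y)|^2\qquad(a\in\mathbb F^2).$$

In (i), the form (3.5.1) satisfies (3.1.2), because $|z|^2/t$ is convex in $(z,t)$ and nonincreasing in $t>0$. Now let $G$ be a denominator with $s\ge3$.

*Step 1: construction of $L$ and $c$.* On a segment with separated endpoints, $A$ takes infinitely many nonproportional values. So, given finitely many points, some point $z$ is separated from all of them.

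It follows that any two points are joined by a chain of separated pairs. The product of $r$ around a closed chain is $1$, since each factor can be written as $r(x,y)=r(z,y)/r(z,x)$ with one common $z$. Hence there is $\rho:X_0\to\mathbb F\setminus\{0\}$ with $r(x,y)=\rho(y)/\rho(x)$ for all separated pairs.

Put $L=\rho A$ and $c=|\rho|^2$. Then (3.5.1) holds. For separated $x,y$, relation (3.4.1) becomes
$$L\Big(\frac{x+ty}{1+t}\Big)\sim L(x)+tL(y).\tag{3.5.2}$$

*Step 2: $L$ is affine.* Let $x,y$ be separated, put $m=(x+ty)/(1+t)$, and write $L(m)=\sigma(L(x)+tL(y))$. The midpoint of $x$ and $m$ is $((2+t)x+ty)/(2+2t)$. Applying (3.5.2) to this point, once with the pair $x,m$ and once with the pair $x,y$, we get
$$(1+\sigma)L(x)+\sigma tL(y)\sim(2+t)L(x)+tL(y).$$
Thus $\sigma=1/(1+t)$, and $L$ is affine on $[x,y]$.

Suppose next that $x,y$ are not separated, and let $m=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. Choose $z$ separated from $x$, hence also from $y$ and $m$. By Lemma 3.3, $y'=(y+z)/2$ is separated from $x$. Evaluate $L$ in two ways at the point
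$$\frac{m+(1-\lambda)z}{2-\lambda}=\frac{\lambda x+2(1-\lambda)y'}{2-\lambda}.$$
The separated case gives
$$L(m)+(1-\lambda)L(z)=\lambda L(x)+(1-\lambda)\big(L(y)+L(z)\big).$$
So $L$ is affine on $[x,y]$ in this case too.

*Step 3: $c$ is concave.* For separated $x,y$, Step 2 identifies the coefficients in (3.3.1):
$$\alpha=\lambda\rho(x)/\rho(m),\qquad\beta=(1-\lambda)\rho(y)/\rho(m).$$
The inequality in (3.3.1) then reads $\lambda c(x)+(1-\lambda)c(y)\le c(m)$.

If $x,y$ are not separated, apply this to $x$ and $(1-\varepsilon)y+\varepsilon z$, with $z$ as in Step 2. Then let $\varepsilon\to0$. This is allowed because $c=\|L\|^2/\|A\|^2$ is continuous on finite-dimensional sections. ∎

**3.6. Remarks.**

**3.6.1.** The pencil case cannot be absorbed into (3.5.1). For $\xi(t)=(e^t,e^{-t})^T$, the matrix $\xi\xi^T$ is convex, but $\xi_2/\xi_1$ is not linear-fractional.

**3.6.2.** The theorem fails for real matrices of order two. Let $J$ be the rotation by a right angle, and put
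$$A(t)=I+tJ+t^2\operatorname{diag}(2,3).$$
For unit vectors $u,v$, let $\psi(t)=v^TA(t)u$. At $t=0$ we have $\psi^2+\psi'^2=1$ and $|\psi''-4\psi|\le2$. Therefore
$$\tfrac12(\psi^2)''(0)\ge1+3\psi(0)^2-2|\psi(0)|\ge\tfrac23.$$
By compactness, (3.1.2) holds on a small interval. Here $s=3$, whereas (3.5.1) on an interval forces $s\le2$.

**3.6.3.** The familiar matrix ratio $B^{-1/2}FB^{-1/2}$ corresponds to $A=B^{1/2}$. This need not give a denominator even when $B$ is affine. For $B(t)=\operatorname{diag}(1+t,1-t,1)$, $|t|<1$, the matrices $B(t)^{1/2}$ span three dimensions, contrary to (3.3.1).

**3.6.4.** The complex case of Lemma 3.2 is known from the theory of positive maps (Hou [8]), and its subject is local linear dependence of operators [9]. Lemma 3.4 adapts the classical proof of the fundamental theorem of projective geometry; compare Shiffman [10]. Here injectivity is not assumed, and real segments may be sent into complex lines.

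Convex noncommutative rational functions are also known to have Schur-complement representations [11]. That result assumes rationality and convexity in all matrix sizes. Theorem 3.5 concerns arbitrary maps in one fixed size.

## 4. DENOMINATORS OF FULL RANK

**4.1.** In the denominators $g\mapsto\operatorname{diag}(g)$ and $L\mapsto(w\mapsto LwL^*)$, the variable moves the automorphism in every possible direction. We now ask which symmetric cones have such a family.

Let $X=\mathbb R^m$, and let $G$ be a denominator of class $C^2$ near $x_0$. Its *rank* at $x_0$ is the rank of the derivative of
$$\Gamma(x)=G(x)/|\det G(x)|^{1/\dim W}.$$
The rank is *full* if it equals $\dim\operatorname{Aut}K-1$.

**4.2.** We need two facts about a complex simple Lie algebra. Let $p_1,\dots,p_l$ be its basic homogeneous invariant polynomials. Call an element regular if its centralizer has dimension $l$.

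- At every regular $Z$, the gradients $\nabla p_j(Z)$, taken with respect to the Killing form, are a basis of the centralizer of $Z$ (Kostant [12]).
- The nonregular elements form a subvariety of codimension three [13].

The degrees of the $p_j$ are $2,4,\dots,2l$ for $\mathfrak{so}(2l+1)$, and $2,4,\dots,2l-2,l$ for $\mathfrak{so}(2l)$. For $\mathfrak e_6$ they are $2,5,6,8,9,12$.

**4.3. Theorem (Full Rank).** An irreducible symmetric cone has a $C^2$ denominator of full rank if and only if it is isomorphic to a semidefinite cone over $\mathbb R$, $\mathbb C$ or $\mathbb H$. In particular, $\Lambda_d$ has one if and only if $d\in\{3,4,6\}$.

*Proof.* For a semidefinite cone, take $G(L)w=LwL^*$ on a ball about $L=I$. Its second derivative in a direction $H$ is $2HwH^*$, which lies in $K$ for $w\in K$. So $G$ is a denominator, and its rank is full by 1.5.

Now let $K$ be the exceptional cone, or $\Lambda_d$ with $d=5$ or $d\ge7$. Then $\mathfrak s_{\mathbb C}$ is simple of rank at least two. It has one basic invariant of degree two, and all the others have degree at least four.

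Suppose that $G$ has full rank at $x_0$. Multiplying on the left by $G(x_0)^{-1}$, we may assume $G(x_0)=I$. After restriction to a small ball in a suitable affine subspace, $\Gamma$ is a diffeomorphism onto a neighbourhood of $I$ in the connected group $S$ with Lie algebra $\mathfrak s$.

Fix any point $x$ of this ball. Differentiating along a line through $x$, put
$$Z=\Gamma^{-1}\Gamma'\in\mathfrak s,\qquad B=(\Gamma^{-1}\Gamma')'\in\mathfrak s.$$
At $x$, the element $Z$ depends linearly and bijectively on the direction of the line. So $B=B(Z)$ is a homogeneous quadratic map $\mathfrak s\to\mathfrak s$. Since $G$ is a scalar function times $\Gamma$,
$$T:=G^{-1}G''=Z^2+B(Z)+aZ+bI$$
for some real $a,b$. Convexity of $G$ gives $T(K)\subset K$.

*Step 1: if $u$ spans an extreme ray and $Zu\in\mathbb Ru$, then $B(Z)u\in\mathbb Ru$.* Let $\mu\in K^*$ expose the ray. The function $t\mapsto\mu(e^{tB}u)$ is nonnegative and vanishes at $0$, so $\mu(Bu)=0$. Since $Tu-Bu\in\mathbb Ru$, also $\mu(Tu)=0$. But $Tu\in K$, so $Tu\in\mathbb Ru$, and the claim follows.

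*Step 2: $B(Z)$ commutes with $Z$.* Extend $B$ to $\mathfrak s_{\mathbb C}$ as a complex quadratic map. Fix $u_0$ spanning an extreme ray, and let $\mathfrak p\subset\mathfrak s$ be the stabilizer of $\mathbb Ru_0$. Step 1 gives
$$B(hZh^{-1})hu_0\wedge hu_0=0\qquad(h\in S,\ Z\in\mathfrak p).$$
This identity is holomorphic, so it holds for $h$ in the connected complex group $S_{\mathbb C}$ and $Z\in\mathfrak p_{\mathbb C}$. Thus Step 1 remains true over $\mathbb C$ for every line in the $S_{\mathbb C}$-orbit of $\mathbb Cu_0$.

This is the orbit of highest weight lines. It consists of the isotropic lines in the Lorentz case, and of the lines spanned by rank-one elements in the exceptional case. In both representations, all nonzero weights have multiplicity one and are conjugate under the Weyl group.

Let $Z$ lie in a Cartan subalgebra. Every weight vector of nonzero weight is then an eigenvector of both $Z$ and $B(Z)$, so it is annihilated by $[B(Z),Z]$. These vectors span $W_{\mathbb C}$, except for odd $d$, when they span a hyperplane. An element of $\mathfrak{so}(d,\mathbb C)$ of rank at most one is zero. So $[B(Z),Z]=0$ in all cases. By density of the semisimple elements, this holds for every $Z$.

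*Step 3: $B(Z)$ is a multiple of $Z$.* By Step 2 and 4.2, on the regular set we have
$$B(Z)=\sum_j\lambda_j(Z)\nabla p_j(Z),$$
where $\lambda_j$ is holomorphic and homogeneous of degree $3-\deg p_j$. The complement has codimension three, so each $\lambda_j$ extends to an entire function. Hence $\lambda_j=0$ when $\deg p_j\ge4$. The gradient of the quadratic invariant is a multiple of $Z$, and the claim follows.

*Step 4: the contradiction.* Step 3 holds at every point of the ball. So $\Gamma^{-1}\Gamma'$ has constant direction along each segment, and $\Gamma$ maps segments to arcs of cosets of one-parameter subgroups. These are the geodesics of the torsion-free bi-invariant connection on $S$.

We finish as in Beltrami's theorem on geodesic maps. Let $\mathfrak m\subset\mathfrak s$ be any two-dimensional subspace. The corresponding plane through $x_0$ is mapped onto a piece of $\exp\mathfrak m$, which is thus a smooth totally geodesic surface. Its tangent plane is invariant under the curvature tensor $-\frac14[[\cdot,\cdot],\cdot]$ (see [14, Chapters VII and XI]). Consequently
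$$Z_1\wedge Z_2\wedge[Z_1,[Z_1,Z_2]]=0$$
for all $Z_1,Z_2$ in $\mathfrak s$, and hence in $\mathfrak s_{\mathbb C}$.

Choose nonproportional roots $\alpha,\beta$, with root vectors $E_\alpha,E_\beta$. Take $Z_1$ in the Cartan subalgebra with $\alpha(Z_1)=1$ and $\beta(Z_1)=0$, and put $Z_2=E_\alpha+E_\beta$. Then $[Z_1,[Z_1,Z_2]]=E_\alpha$, and the three vectors are independent. This is a contradiction. ∎

**4.4. Remark.** Every Lorentz cone nevertheless has large denominators. Let $x$ range over the skew matrices of order $d-1$ with $\|x\|^2<\frac18$, and put
$$R=(I-x)^{-1}(I+x),\qquad c=1-2\|x\|^2,\qquad G(x)(t,y)=(t,Ry)/c.$$
For unit vectors $u,v$, the functional $(t,y)\mapsto t-v^Ty$ takes on $G(x)(1,u)$ the value
$$\frac{|Ru-v|^2}{2c}=\tfrac12z^TM^{-1}z,\qquad z=u-v+x(u+v),\quad M=c(I+xx^T).$$
The vector $z$ is affine in $x$. In a direction $H$,
$$M''\preceq(-4+16\|x\|^2+2)\|H\|^2I\preceq0.$$
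So $M$ is concave, and $z^TM^{-1}z$ is convex (see 5.2). Thus $G$ is a denominator of rank $\binom{d-1}2$.

For $d\notin\{3,4,6\}$, the largest rank of a $C^2$ denominator therefore lies between $\binom{d-1}2$ and $\binom d2-1$. We do not determine it.

## 5. DUALITY IN MATRIX FRACTIONAL PROGRAMMING

**5.1. Introduction.** The substitution of Charnes and Cooper [3], extended by Schaible [4], makes a single concave–convex ratio concave. It is observed in [1, Section 4.1] that this method does not carry over to vector programs, whose components have different denominators.

Earlier matrix fractional programs have scalar objectives. Examples are generalized eigenvalue problems and their extensions [15, 16], and monotone functions of matrix ratios treated by minorization [17]. Here the matrix itself is maximized in the semidefinite order. Outside the pencil case, Theorem 3.5 leaves only one scalar function to divide by, and the substitution works once the objective is inverted.

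**5.2. Definitions.** Let $K$ be a real or complex semidefinite cone. Let $L:X_0\to GL_n(\mathbb F)$ be affine, $c>0$ concave, and $F:X_0\to\operatorname{int}K$ concave. We consider (P) with
$$f(x)=c(x)\,L(x)^{-1}F(x)\,(L(x)^*)^{-1}.\tag{5.2.1}$$
Under the assumptions of 3.1, Proposition 2.2 and Theorem 3.5 show that every positive fractional objective with $s\ge3$ has this form.

Put $N=L^*F^{-1}L$, so that $f^{-1}=N/c$. The function $N$ is convex, by the classical formula
$$u^*N(x)u=\max_{v\in\mathbb F^n}\big(2\operatorname{Re}v^*L(x)u-v^*F(x)v\big).$$

**5.3. Theorem (Reduction).** Let $f$ be given by (5.2.1). The program
$$tN(y/t)\to\inf,\qquad t>0,\quad y/t\in X_0,\quad tc(y/t)\ge1,\quad tg(y/t)\in Y_+\tag{C}$$
has a convex objective and a convex feasible set. A point $x\in V$ is optimal for (P) if and only if $(x,1)/c(x)$ is optimal for (C).

*Proof.* The perspective construction preserves convexity and concavity, which gives the first assertion.

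If $x\in V$, then $(x,1)/c(x)$ is feasible for (C), with value $f(x)^{-1}$. If $(y,t)$ is feasible for (C), then $x=y/t\in V$ and
$$tN(y/t)=tc(x)f(x)^{-1}\succeq f(x)^{-1}.$$
Inversion reverses the strict semidefinite order, and the second assertion follows. ∎

**5.4.** For $\mu\succeq0$ and $\eta\in Y_+^*$, define the concave function
$$\vartheta(\mu,\eta)=\inf_{x\in X_0}\frac{\operatorname{tr}(\mu N(x))-\eta(g(x))}{c(x)}.$$
Consider the dual
$$w\to\inf,\qquad\operatorname{tr}(\mu w^{-1})\le\vartheta(\mu,\eta),\qquad w\succ0,\quad0\ne\mu\succeq0,\quad\eta\in Y_+^*.\tag{d}$$
In contrast to the fractional dual of [1, Section 4.3], the parameter $w$ stands outside the inner optimization.

**5.5. Theorem (Weak and Partially Strong Duality).** Let $f$ be given by (5.2.1). If $x$ and $(w,\mu,\eta)$ are feasible for (P) and (d), then $f(x)-w$ is not positive definite. If $g$ takes a value in $\operatorname{int}Y_+$, then every positive definite supremum $w$ of (P) extends to an optimal solution $(w,\mu,\eta)$ of (d).

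*Proof.* On $W_0=\operatorname{int}K$, the function
$$\varphi(x,w)=c(x)w^{-1}-N(x)=c(x)\big(w^{-1}-f(x)^{-1}\big)$$
is concave in $x$ and satisfies (1.3.1) and (1.3.2). For this linking function, division by $c(x)$ turns the constraint of (D) into that of (d). Both assertions now follow from 1.3. ∎
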